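\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\operatorname{conv}}

\title{Dividing Integer Tropical Polynomials: Denominators and Size of the Quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kordonis and Maragos observed that dividing one integer tropical polynomial by another can produce fractions. This paper determines how far from integral the quotient can be, for inputs in $n$ variables with coefficients bounded by $\Delta$. We first show that, for fixed $n$ and a divisor with $k$ terms, the largest denominator of a term has order exactly $\Delta^{(n+1)\min(k-1,n)}$. We then consider the quotient as a whole. In the worst case it has $\Delta^{(1/3+o(1))n^2}$ terms, and its common denominator has $\Delta^{(1/4+o(1))n^2}$ digits, where first $\Delta$ and then $n$ tends to infinity. The common denominator can be doubly exponential in $n^2$ even when all coefficients are bounded by $10$. The last three lower bounds come from a construction that realizes sparse systems of linear inequalities as Minkowski differences of small lattice polytopes, with almost no increase in dimension.
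\end{abstract}

\section{Introduction}

Tropical polynomials describe neural networks with piecewise linear activations \cite{ZNL}, and their division has been proposed as a tool for simplifying such networks. Smyrnis and Maragos \cite{SM} introduced a division in which all slopes are integers. Kordonis and Maragos \cite{KM} allowed real coefficients, proved that a unique quotient exists, and gave an exact polyhedral algorithm. They also showed, by an example with denominator $2$, that integer inputs need not have an integer quotient. We ask how far this observation can be strengthened. The answer determines the precision that exact division needs, and the factor by which the inputs must be scaled before integer division becomes exact.

Exact divisibility of tropical polynomials is studied in \cite{Gri,Cro}. Geometrically, the quotient is a Minkowski difference. For its computation on zonotopes see \cite{Alt}, and for the hardness of intersecting polytopes given by their vertices see \cite{Tiw}.

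The closest quantitative results concern lattice polytopes. By the theorems of Jarn\'ik \cite{Jar} and Andrews \cite{And}, and the examples in \cite{BL}, an integer polynomial in $n$ variables with coefficients bounded by $\Delta$ has $\Theta(\Delta^{n(n+1)/(n+2)})$ essential terms in the worst case. Division by the zero polynomial makes this a lower bound for quotients, with exponent less than $n$. Counting facets and applying the Upper Bound Theorem \cite{McM} gives an upper bound with exponent $n^2/2+O(n)$. We know of no earlier study of the growth of the denominators.

\textit{Contribution:} We find the exact order of the largest denominator of a term, for every dimension and every number of terms in the divisor. For the number of terms of the quotient, we prove that the worst-case exponent of $\Delta$ is $n^2/3+O(n^{3/2})$. For the number of digits of the common denominator, it is $n^2/4+O(n^{3/2})$. The main tool for the last two lower bounds is a realization result, in which the variables of a linear system also serve as the digits that encode its coefficients.

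Section \ref{sec:pre} fixes the notation and Section \ref{sec:one} treats a single term. Section \ref{sec:up} gives the upper bounds for the whole quotient, and Section \ref{sec:low} the constructions that match them. The proofs are collected in the Appendix.

\section{Preliminaries and Notation}
\label{sec:pre}

Put $N=n+1$, and let $e_1,\dots,e_N$ be the unit vectors of $\R^N$. A tropical polynomial $p(x)=\bigvee_i(a_i^Tx+b_i)$ on $\R^n$, where $\vee$ denotes the maximum, has coefficient vectors $c_i=(a_i,b_i)\in\R^N$. We call it \emph{$\Delta$-integral} if all $c_i$ lie in $\Z^N\cap[-\Delta,\Delta]^N$. Its extended Newton polytope, continued downwards, is
\[
E(p)=\conv\{c_i\}-\R_{\ge0}\,e_N .
\]
We have $a^Tx+b\le p(x)$ for all $x$ if and only if $(a,b)\in E(p)$ \cite[Prop.~1]{KM}. The vertices of $E(p)$ occur in every representation of $p$, and they suffice to represent it. We call them the \emph{essential terms}.

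The quotient of $p$ by $d$ is the largest tropical polynomial $q$ with $q+d\le p$. It exists by \cite[Prop.~2]{KM}, and we consider only divisions with $q\not\equiv-\infty$. Let $\tilde c_1,\dots,\tilde c_k$ be the coefficient vectors of $d$. An affine function lies below $q$ exactly when its sum with each term of $d$ lies below $p$. Hence
\begin{equation}
E(q)=\bigcap_{j=1}^k\big(E(p)-\tilde c_j\big).
\label{eq:Eq}
\end{equation}
Suppose that all constant coefficients are zero, and let $P,D\subset\R^n$ be the convex hulls of the slopes of $p,d$. Then the essential terms of $q$ have constant coefficient zero, and their slopes are the vertices of the Minkowski difference
\[
P\ominus D=\{y: y+D\subset P\}.
\]

\begin{definition}
The \emph{denominator} of a rational vector is the least positive integer whose product with it is integral. The \emph{common denominator} of $q$ is the least common multiple of the denominators of its essential terms. Over all quotients of $\Delta$-integral polynomials in $n$ variables, let
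\begin{itemize}
\item[(a)] $V(n,k,\Delta)$ be the largest denominator of an essential term, when the divisor has at most $k$ terms;
\item[(b)] $T(n,\Delta)$ be the largest number of essential terms;
\item[(c)] $L(n,\Delta)$ be the largest common denominator.
\end{itemize}
\end{definition}

In Sections \ref{sec:one} and \ref{sec:up} and their proofs, implied constants depend on $n$. The notation $\tilde O$ also hides a power of a logarithm, with exponent depending on $n$. In Section \ref{sec:low} and its proofs, constants are absolute.

\section{The Denominator of a Single Term}
\label{sec:one}

\begin{example}
Let $p(x)=\max(0,5x+1,8x-3)$ and $d(x)=\max(0,5x)$. The largest convex function below $p-d$ joins the points $(-1/5,0)$ and $(4/3,1)$ by a segment. Thus
\[
q(x)=\max\Big(0,\ \frac{15x+3}{23},\ 3x-3\Big).
\]
\end{example}

The next proposition shows that each additional term of the divisor multiplies the worst denominator by about $\Delta^{n+1}$, until the divisor has $n+1$ terms.

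\begin{proposition}
\label{prop:one}
For fixed $n,k\ge1$,
\[
V(n,k,\Delta)=\Theta\big(\Delta^{(n+1)\min(k-1,\,n)}\big).
\]
\end{proposition}
\textit{Proof:} See Appendix \ref{app:one}.

\begin{remark}
The upper bound is an application of Cramer's rule, akin to Schmidt's bound on the height of an intersection of rational subspaces \cite{Sch}. The content of the proposition is that translates of one lattice polyhedron attain it, even after the fractions are reduced.
\end{remark}

\section{Upper Bounds for the Whole Quotient}
\label{sec:up}

The polyhedron $E(q)$ is described by the same integer normals as $E(p)$. Few of these normals can be long, because $E(p)$ is generated inside a small cube. Short normals, on the other hand, span wide cones, so they form few vertices. To balance the two effects when normals of different lengths meet, we need a colored form of the Upper Bound Theorem.

A finite set of closed halfspaces is in \emph{general position} if any of them whose boundaries have a common point have linearly independent normals. Given sets $\mathcal H_1,\dots,\mathcal H_N$ of halfspaces in $\R^N$, not necessarily disjoint, call a point \emph{colorful} if it lies in all the halfspaces and is the only common point of the boundaries of some $h_1\in\mathcal H_1,\dots,h_N\in\mathcal H_N$.

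\begin{lemma}
\label{lem:col}
Let $\bigcup_i\mathcal H_i$ be in general position, and let $|\mathcal H_i|\le M_i$, where $1\le M_i\le M$ and $M\ge2$. Then there are $\tilde O(\sqrt{M_1\cdots M_N})$ colorful points, the hidden logarithm being $\log M$.
\end{lemma}
\textit{Proof:} See Appendix \ref{app:col}.

\begin{proposition}
\label{prop:up}
For fixed $n\ge1$,
\begin{align*}
T(n,\Delta)&=\tilde O\big(\Delta^{n(n+1)/3}\big),\\
\log L(n,\Delta)&=\tilde O\big(\Delta^{n(n+1)/4}\big).
\end{align*}
\end{proposition}
\textit{Proof:} See Appendix \ref{app:up}.

\begin{remark}
Lemma \ref{lem:col} is proved by the random sampling method of Clarkson and Shor \cite{CS}. Bounding facet normals by surface area is classical in the study of lattice polytopes \cite{And,BL}. Volumes of normal cones are used in a similar way in \cite{Bon}.
\end{remark}

\section{Constructions of Large Quotients}
\label{sec:low}

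\subsection{Linear Systems as Minkowski Differences}

We now show that sparse linear systems can be written as tropical divisions with small coefficients.

\begin{proposition}
\label{prop:real}
Let $B\ge2$ and $a,c,\sigma,g\ge1$ be integers with
\[
a+c+\sigma+4\le g,
\]
and put $W=B^g$ and $m=g(g-1)$. Let $K\subset[-1,1]^m$ be the nonempty solution set of fewer than $W^a$ inequalities $u^Ty\le\beta$ with integer coefficients. Assume that each $u$ has at most $\sigma$ nonzero entries and satisfies $\|u\|_1\le W^c$. Then there are lattice polytopes $P,D\subset[-5B,5B]^{g^2}$ such that deleting $g$ of the coordinates maps $P\ominus D$ bijectively onto $K$.
\end{proposition}
\textit{Proof:} See Appendix \ref{app:real}.

\begin{remark}
Let $n=g^2$ and let $\sigma$ be constant. Then $K$ has $n-\sqrt n$ variables, and the number of inequalities times the size of their coefficients may be $B^{n-O(\sqrt n)}$. This is close to the limit set by surface area: the primitive facet normals of a full-dimensional lattice polytope in the same cube have total length at most $B^{n-1}$ times a function of $n$.
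\end{remark}

\begin{remark}
The proof places polytopes over points in convex position, as in the Cayley trick \cite{HRS}, and finds these points by Behrend's pigeonhole argument \cite{Beh}. Positional expansions are a standard way to reduce coefficients at the cost of new variables; see \cite{DO}. Here that cost would change the constants $1/3$ and $1/4$, so the original variables are used as the digits.
\end{remark}

\subsection{Many Terms and Many Denominators}

We apply Proposition \ref{prop:real} to two systems with coefficients of size about $R$. The first describes a product of polygons with about $R^2$ edges each. The second couples polygons with about $R$ edges, so that the vertex chosen in each polygon supplies one base-$R$ digit of a denominator.

\begin{proposition}
\label{prop:low}
There are absolute constants $n_0,C$ with the following property. Let $n\ge n_0$, $\Delta\ge10$ and $B=\lfloor\Delta/5\rfloor$. Among the quotients of $\Delta$-integral polynomials in $n$ variables with zero constant coefficients,
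\begin{itemize}
\item[(a)] one has at least $B^{\,n^2/3-Cn^{3/2}}$ essential terms;
\item[(b)] one has a common denominator divisible by every odd positive integer up to $B^{\,n^2/4-Cn^{3/2}}$.
\end{itemize}
\end{proposition}
\textit{Proof:} See Appendix \ref{app:low}.

The product of the odd primes up to $X$ is $e^{\Theta(X)}$ by Chebyshev's theorem \cite{HW}. Propositions \ref{prop:up} and \ref{prop:low} therefore give the following.

\begin{corollary}
As $\Delta\to\infty$, all limit points of $\log_\Delta T(n,\Delta)$ are $n^2/3+O(n^{3/2})$, and all limit points of $\log_\Delta\log L(n,\Delta)$ are $n^2/4+O(n^{3/2})$. Moreover,
\[
T(n,10)\ge2^{\Omega(n^2)},\qquad L(n,10)\ge2^{2^{\Omega(n^2)}}.
\]
\end{corollary}

\begin{remark}
For a positive integer $\lambda$, the quotient of $\lambda p$ by $\lambda d$ is $\lambda q$. A division that returns integer slopes, such as that of \cite{SM}, can recover it only if $\lambda$ clears the denominators of all its slopes. In Proposition \ref{prop:low}(b) this forces $\lambda$ to have $B^{\,n^2/4-O(n^{3/2})}$ digits, although each input has at most $(2\Delta+1)^n$ terms.
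\end{remark}

\section{Conclusion}

This work quantified the loss of integrality in tropical polynomial division. In terms of $X=\Delta^{n(n+1)}$, the worst denominator of a term has order $X$. As $n$ grows, the worst number of terms is $X^{1/3+o(1)}$, and the worst common denominator has $X^{1/4+o(1)}$ digits.

Two questions remain open. Proposition \ref{prop:low} is informative only in high dimension, and we have not determined the exact exponents of $T$ and $\log L$ for each fixed $n$. Also, its divisors have many terms, and the exponents may be smaller when the number of terms of the divisor does not grow with $\Delta$.

\appendix

\subsection{Proof of Proposition \ref{prop:one}}
\label{app:one}

\textit{Upper bound.} Let $y$ be a vertex of \eqref{eq:Eq}, and let $F_j$ be the affine hull of the smallest face of $E(p)-\tilde c_j$ containing $y$. Then $\bigcap_jF_j=\{y\}$. Keeping only flats that lower the dimension of the intersection, and renumbering, we get $F_1\cap\dots\cap F_s=\{y\}$ with $s\le\min(k,N)$.

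Parametrize $F_j$ as $v_j+A_jt_j$, where $v_j$ is integral and $A_j$ has independent columns, each equal to $e_N$ or to a difference of coefficient vectors of $p$. If $s=1$, then $y=v_1$ is integral. Otherwise the $N(s-1)$ scalar equations
\[
v_1+A_1t_1=v_j+A_jt_j,\qquad j=2,\dots,s,
\]
have a unique solution, which is determined by a nonsingular square subsystem. Each row has at most $2N$ nonzero entries, of absolute value at most $2\Delta$. By Cramer's rule and Hadamard's inequality, the denominator of $y$ is at most $(2\Delta\sqrt{2N})^{N(s-1)}$.

\textit{Lower bound.} We may assume $2\le k\le N$. Put $r=k-1$ and let $B$ be a large integer. It suffices to obtain a denominator of at least $B^{Nr}$ from coefficients of size $O(B)$.

\textit{Step 1: A point with a large denominator.} Let $M_1=B^{N-1}$. For $1\le j<r$, choose a prime $\beta_j\in(M_j,2M_j]$ and put
\[
M_{j+1}=\beta_j+B^{j-1},\qquad \alpha_j=M_j-B^{j-1}.
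\]
Then $M_j=\Theta(B^{N-1})$, the $\beta_j$ are distinct, and $0<\alpha_i<\beta_j$ for $i\le j$. For $1\le j\le r$, let $u_j\in\Z^N$ be obtained from $(1,B,\dots,B^{N-2})$ by inserting $M_j$ in position $j$. Consecutive vectors differ in only two positions:
\begin{equation}
u_j-u_{j+1}=\alpha_je_j-\beta_je_{j+1}.
\label{eq:diff}
\end{equation}
Define
\[
w_j=\prod_{i<j}\alpha_i\prod_{j\le i<r}\beta_i,\qquad 1\le j\le r.
\]
These integers have no common prime factor, since a prime dividing $w_1$ is some $\beta_j$, and $\beta_j\nmid w_{j+1}$.

The product $w_1\cdots w_r$ is $B^{O(1)}$, so it has $O(1)$ prime factors in $[B,2B]$. For large $B$ we can thus choose distinct primes $\pi_1,\dots,\pi_r\in[B,2B]$ that do not divide it. Put $\Pi=\pi_1\cdots\pi_r$ and
\[
\hat w=\sum_{j=1}^r\frac{\Pi w_j}{\pi_j}\,(\pi_je_j+e_k).
\]
The first $r$ entries of $\hat w$ have greatest common divisor $\Pi$, and no $\pi_j$ divides entry $k$. So $\hat w$ is primitive, and $y^*=\hat w/(u_1^T\hat w)\in[0,1]^N$ has denominator
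\[
u_1^T\hat w\ge M_1\Pi w_1\ge B^{N-1}B^rB^{(N-1)(r-1)}=B^{Nr}.
\]

\textit{Step 2: Small lattice polytopes through $y^*$.} By \eqref{eq:diff} and $\alpha_jw_j=\beta_jw_{j+1}$, the point $y^*$ lies in the flats
\begin{align*}
F_j&=\{y:u_j^Ty=1\}\quad(j\le r),\\
F_k&=\operatorname{span}\{\pi_je_j+e_k:j\le r\}.
\end{align*}
Each flat contains an integer point, and its directions are spanned by integer vectors of length $O(B)$. This is clear for $F_k$. For $j\le r$, let $f_0,\dots,f_{N-2}$ list the unit vectors other than $e_j$, so that $u_j^Tf_l=B^l$. Then $f_0\in F_j$. The directions are spanned by the vectors $Bf_l-f_{l+1}$ and by $e_j-\sum_l\gamma_lf_l$, where $M_j=\sum_l\gamma_lB^l$ with integers $\gamma_l=O(B)$.

Express $y^*$ in these affine coordinates and round them up and down in all ways. This gives sets $A_j\subset F_j\cap\Z^N\cap[-C_1B,C_1B]^N$ with $y^*\in\conv A_j$, for an integer $C_1=O(1)$.

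\textit{Step 3: One dividend.} Let $I_j=\{j\}$ for $j\le r$ and $I_k=\{k,\dots,N\}$. The flat $F_j$ is defined by the equations $\phi_i(y)=\phi_i(y^*)$, $i\in I_j$, where
\[
\phi_i(y)=\begin{cases}
u_i^Ty/M_i,& i\le r,\\
y_k-\sum_{j\le r}y_j/\pi_j,& i=k,\\
y_i,& i>k.
\end{cases}
\]
The coefficient vector of $\phi_i$ is $e_i+O(1/B)$. For large $B$ these forms are therefore independent, and positive at $\mathbf 1=(1,\dots,1)$. Also $\phi_i(y^*)\ge0$. Put
\[
d_j=(C_1+1)B\sum_{i\in I_j}e_i,
\]
\[
E=\conv\bigcup_j(A_j+d_j)-\R_{\ge0}\mathbf 1 .
\]
If $i\in I_j$, $j'\ne j$ and $y\in A_{j'}$, then
\[
\phi_i(y+d_{j'}-d_j)\le-B+O(1)<0 .
\]
Hence $\phi_i\le\phi_i(y^*)$ on $E-d_j$. The polyhedron $\bigcap_j(E-d_j)$ contains $y^*$ and satisfies $N$ independent inequalities that are tight there. So $y^*$ is one of its vertices.

Finally, apply the unimodular map
\[
y\mapsto(y_1-y_N,\dots,y_n-y_N,\,y_N).
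\]
It sends $\mathbf 1$ to $e_N$ and preserves denominators. Take the images of the sets $A_j+d_j$ as the coefficient vectors of $p$, and the images of the $d_j$ as those of $d$. All have size $O(B)$. By \eqref{eq:Eq}, the image of $y^*$ is an essential term of the quotient. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:col}}
\label{app:col}

We use induction on $N$. For $N=1$ there are at most two colorful points. Let $N\ge2$, assume that a colorful point exists, and renumber so that $r=M_N$ is the smallest $M_i$.

For each $i$, select the members of $\mathcal H_i$ independently with probability $\min(1,Cr\ln M/M_i)$, where $C$ is a large constant. In particular, all of $\mathcal H_N$ is selected. The expected number of selected halfspaces is at most $NCr\ln M$. If a point violates more than $M_i/r$ members of $\mathcal H_i$, the probability that none of them is selected is at most $M^{-C}$. The set of violated halfspaces is constant on each of the $O(M^N)$ faces of the hyperplane arrangement. By the union bound and Markov's inequality, there is a selection $\mathcal S\supset\mathcal H_N$ of size $O(r\log M)$ such that every point of $\bigcap\mathcal S$ violates at most $M_i/r$ members of each $\mathcal H_i$.

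Intersect $\bigcap\mathcal S$ with a generic large cube that has all colorful points in its interior. By general position, the result is a simple $N$-polytope $K$. The Upper Bound Theorem \cite{McM} implies that an $N$-polytope with $F$ facets has $O(F^{\lfloor N/2\rfloor})$ vertices. Each vertex of $K$ lies in $N!$ complete flags. So barycentric subdivision cuts the boundary of $K$ into $\tilde O(r^{N/2})$ simplices of dimension $N-1$.

A colorful point defined by $h_1,\dots,h_N$ lies on the facet of $K$ defined by $h_N$. Charge it to a simplex $\Sigma$ of that facet which contains it. Note that $\Sigma$ determines $h_N$.

If the boundary of a halfspace meets $\Sigma$, then one of the $N$ vertices of $\Sigma$ violates the halfspace or lies on its boundary. At most $N(M_i/r+N)=O(M_i/r)$ members of $\mathcal H_i$ have this property. For $i<N$, restrict the members of $\mathcal H_i\setminus\{h_N\}$ whose boundaries meet $\Sigma$ to the boundary of $h_N$. The resulting $N-1$ families are in general position, and every point charged to $\Sigma$ is colorful for them. By induction, the total number of colorful points is
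\[
\tilde O\Big(r^{N/2}\prod_{i<N}\sqrt{M_i/r}\Big)=\tilde O\big(\sqrt{M_1\cdots M_N}\big).
\]
This completes the induction. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:up}}
\label{app:up}

\textit{Step 1: The normals have small total length.} We claim that $E(p)$ is defined by integer inequalities $u^Ty\le\beta_u$, $u\in U$, with
\begin{equation}
\sum_{u\in U}\|u\|_2\le S,\qquad 2\le S=O(\Delta^{n}).
\label{eq:S}
\end{equation}
Suppose first that $E(p)$ is full-dimensional, and take its primitive facet normals. The facet with normal $u$ contains a lattice $n$-simplex with vertices among the points $c_i$ and $c_i-e_N$. The lattice $u^\perp\cap\Z^N$ has covolume $\|u\|_2$, so this simplex has volume at least $\|u\|_2/n!$. These simplices lie without overlap on the boundary of $E(p)\cap[-\Delta-1,\Delta+1]^N$. The surface area of this convex body is at most that of the cube, which gives \eqref{eq:S}.

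In general, let $\Sigma$ be the convex hull of $0$ and a set of unit vectors $e_i$ spanning a complement of the directions of $E(p)$. Then
\[
E(p)=(E(p)+\Sigma)\cap(E(p)+(-\Sigma)).
\]
The first case applies to both polyhedra on the right, with $\Delta+1$ in place of $\Delta$. This proves the claim.

By \eqref{eq:Eq}, $E(q)$ is defined by the same normals, with the integer right-hand sides $\beta_u-\max_ju^T\tilde c_j$.

\textit{Step 2: Perturbation.} Increase these right-hand sides by small generic amounts. The halfspaces are now in general position, and they define a simple polyhedron $E'$. Call the set of $N$ normals at a vertex of $E'$ a \emph{basis}.

Every vertex $y$ of $E(q)$ solves the unperturbed equations of some basis. Indeed, take a linear objective whose only maximizer on $E(q)$ is $y$, and an optimal vertex of $E'$ for this objective. If the perturbation is small enough, the unperturbed solution of its basis lies in $E(q)$. That solution is optimal, because the objective lies in the cone of the basis. So it equals $y$.

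Thus the number of essential terms is at most the number of bases. By Cramer's rule, the denominator of each essential term divides the determinant of a basis.

\textit{Step 3: Counting.} Order each basis $u_1,\dots,u_N$ arbitrarily. Its \emph{type} is the tuple of powers of two $(R_1,\dots,R_N)$ with $R_i\le\|u_i\|_2<2R_i$. There are $O(\log^NS)$ types. Fix one, and put $\Pi=R_1\cdots R_N$. Let $X$ be the number of bases of this type, and let $Y\le X$ be the number of distinct absolute values of their determinants.

The simplices $\conv\{0,u_1/\|u_1\|_2,\dots,u_N/\|u_N\|_2\}$ lie in the unit ball. Their interiors are disjoint, because they lie in the normal cones of different vertices of $E'$. Adding their volumes over the bases of our type gives
\[
\sum|\det(u_1,\dots,u_N)|=O(\Pi).
\]
The summands are positive integers, so
\begin{equation}
X=O(\Pi),\qquad Y=O(\sqrt\Pi).
\label{eq:XY}
\end{equation}
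By \eqref{eq:S}, at most $S/R_i$ normals have length in $[R_i,2R_i)$. Lemma \ref{lem:col} then gives
\begin{equation}
X=\tilde O\big(\sqrt{S^N/\Pi}\big).
\label{eq:X2}
\end{equation}
From \eqref{eq:XY} and \eqref{eq:X2},
\[
X^3=X\cdot X^2=\tilde O(S^N),\qquad Y^2\le YX=\tilde O(S^{N/2}).
\]
Summing over the types, there are $\tilde O(S^{N/3})$ bases and $\tilde O(S^{N/4})$ distinct absolute determinants. Each of these is at most $S^N=O(\Delta^{n(n+1)})$, and the common denominator divides their product. Both bounds follow. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:real}}
\label{app:real}

A \emph{register} is a list of coordinates $(y_0,\dots,y_{\ell-1})$. Its \emph{value} is $\sum_iB^iy_i$, and $y_{\ell-1}$ is its \emph{leading} coordinate.

\begin{lemma}
\label{lem:round}
For any real vector $y$ in a register, there is a random integer vector $Y$ with $\mathbb EY=y$ and $\|Y-y\|_\infty\le B+1$, whose value is always the floor or the ceiling of the value of $y$.
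\end{lemma}
\textit{Proof of the lemma:} Put $s_i=\sum_{l\ge i}B^{l-i}y_l$ and $s_\ell=0$. Then $y_i=s_i-Bs_{i+1}$, and $s_0$ is the value. Round each $s_i$ to its floor or ceiling $S_i$ so that $\mathbb ES_i=s_i$, and set $Y_i=S_i-BS_{i+1}$. \hfill$\square$

Split the $g^2$ coordinates into $g$ registers of length $g$. Let $Z$ be the subspace on which all registers have value zero. Deleting the leading coordinates identifies $Z$ with $\R^m$. Let $\hat K\subset Z$ correspond to $K$. Since $\sum_{i\ge1}B^{-i}\le1$, we have $\hat K\subset[-1,1]^{g^2}$. We will obtain $P\ominus D=\hat K$.

Designate $a+3$ of the registers as \emph{selectors}, and let $\pi:\R^{g^2}\to\R^{a+3}$ list their values. Let $\Lambda$ be the set of integer points $y$ with $\pi(y)=0$ and $\|y\|_\infty\le4B$.

\textit{Step 1: One lattice polytope for each inequality.} Number the inequalities $1,\dots,M$, where $M<W^a$, and let $u^Ty\le\beta$ be the $j$-th. At least $c+1+\sigma$ registers are not selectors, so $u$ vanishes on $c+1$ of them. Concatenate these into one \emph{long register}, with value $\omega(y)$. This is a linear combination of register values, so it vanishes on $Z$. Define
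\begin{align*}
P_j&=\conv\{y\in\Lambda:u^Ty+\omega(y)\le\beta\},\\
P_0&=\conv(\Lambda\cap Z).
\end{align*}
We claim that
\begin{equation}
P_0\cap P_1\cap\dots\cap P_M=\hat K .
\label{eq:int}
\end{equation}
A point on the left lies in $Z$, and therefore satisfies all the original inequalities. Conversely, let $y\in\hat K$. Applying Lemma \ref{lem:round} to every register keeps all values zero, and shows that $y\in P_0$. To show that $y\in P_j$, we modify $y$ in three stages.
\begin{itemize}
\item[(i)] Apply Lemma \ref{lem:round} to every register outside the long one, and call the result $Y$. The selectors still have value zero, and $u^TY$ is an integer. The error $\delta=u^T(Y-y)$ has mean zero and satisfies $|\delta|\le(B+1)W^c$.
\item[(ii)] Subtract $\delta/B^{(c+1)g-1}$ from the leading coordinate of the long register. This change has mean zero and size at most $B+1$. The long register now has value $-\delta$, which is at most the integer $\beta-u^TY$.
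\item[(iii)] Apply Lemma \ref{lem:round} to the long register. Its value remains at most $\beta-u^TY$.
\end{itemize}
Stages (ii) and (iii) do not change $u^TY$. The final vector is integral, has mean $y$, and has entries of size at most $2B+3\le4B$. It lies in $\Lambda$ and satisfies the inequality defining $P_j$. Hence $y\in P_j$, which proves \eqref{eq:int}.

\textit{Step 2: One division for the whole intersection.} The squared Euclidean norm takes at most $(a+3)W^2\le W^3$ values on $\{0,\dots,W-1\}^{a+3}$. So some sphere contains at least $W^a$ of these points. Choose distinct points $z_0,\dots,z_M$ among them. Each is a vertex of their convex hull.

Let $d_j$ hold the base-$B$ digits of $z_j$ in the selectors and zeros elsewhere, so that $\pi(d_j)=z_j$. Put
\[
D=\conv\{d_0,\dots,d_M\},\qquad P=\conv\bigcup_{j=0}^M(P_j+d_j).
\]
Both are lattice polytopes in $[-5B,5B]^{g^2}$, and $\pi(P)=\pi(D)$. Because $z_j$ is a vertex of this image,
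\[
P\cap\pi^{-1}(z_j)=P_j+d_j .
\]
If $y+D\subset P$, then $\pi(y)+\pi(D)\subset\pi(D)$. As $\pi(D)$ is bounded, $\pi(y)=0$. Hence $y+d_j\in P_j+d_j$ for every $j$, and $y\in\hat K$ by \eqref{eq:int}. Conversely, if $y\in\hat K$, then $y+d_j\in P$ for every $j$, so $y+D\subset P$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:low}}
\label{app:low}

Let $g=\lfloor\sqrt n\rfloor$, $m=g(g-1)$ and $W=B^g$. We take $n$ large, so in particular $W>5g^2$. In each part we describe a polytope $K\subset\R^m$. Its system includes the inequalities of the cube $[-1,1]^m$, unused variables are set to zero, and each equation counts as two inequalities.

We then apply Proposition \ref{prop:real} and pad $P,D$ with $n-g^2$ zero coordinates. Their support functions are $\Delta$-integral polynomials with zero constant coefficients. The essential terms of the quotient correspond bijectively to the vertices of $K$, and the coordinates of each vertex are among the coefficients of its term.

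\textit{(a)} Let $h=\lfloor(g-13)/3\rfloor$, $R=W^h$ and $s=\lfloor(m-5)/2\rfloor$. The equations $R\epsilon_1=1$ and $R\epsilon_{l+1}=\epsilon_l$ fix five variables at $\epsilon_l=R^{-l}$, $1\le l\le5$.

Take $s$ disjoint pairs $(\xi,\eta)$ of further variables. On each pair, and for each reduced fraction $\tau=i/j\in(0,1)$ with $j\le R$, impose
\begin{equation}
i\xi-j\eta\le R^{-5}\big\lceil R^5i^2/(2j)\big\rceil .
\label{eq:farey}
\end{equation}
Write the right side as $\beta+\sum_l\gamma_l\epsilon_l$, with $\beta\in\Z$ and digits $0\le\gamma_l<R$. Then \eqref{eq:farey} becomes an integer inequality in seven variables, with $\|u\|_1\le7R$. The whole system has at most $5g^2R^2$ inequalities. So Proposition \ref{prop:real} applies with $a=2h+1$, $c=h+1$ and $\sigma=7$.

Inequality \eqref{eq:farey} reads $\eta\ge\tau\xi-\tau^2/2-\delta_\tau$, with $0\le\delta_\tau<R^{-5}$. At $\xi=\tau$, this line lies inside the square, and it exceeds the line of any other fraction $\tau'$ by at least
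\[
(\tau-\tau')^2/2-R^{-5}\ge R^{-4}/2-R^{-5}>0 .
\]
So every fraction gives an edge of the polygon in the $(\xi,\eta)$-plane. There are $(3/\pi^2+o(1))R^2\ge R^2/4$ such fractions \cite{HW}. The polytope $K$ is a product of $s$ of these polygons and a point. Its number of vertices is at least
\[
(R/2)^{2s}\ge B^{2s(gh-1)}=B^{\,n^2/3-O(n^{3/2})}.
\]

\textit{(b)} Let $h=\lfloor(g-12)/2\rfloor$ and $s=\lfloor(m-3)/2\rfloor$, and let $R$ be the largest power of two not exceeding $W^h$. Fix $\epsilon_1=R^{-1}$ and $\epsilon=\epsilon_2=R^{-2}$ as before. The other variables are $w$ and $\xi_j,\eta_j$ for $1\le j\le s$, and we put $\eta_0=0$. Let $\chi(t)\in\{0,1\}$ be the parity of $t$. For $1\le j\le s$ and all integers $0\le t<2R$, impose
\begin{equation}
t\xi_j-t^2\epsilon-\chi(t)w\le R\eta_j-\eta_{j-1},
\label{eq:chain}
\end{equation}
together with
\begin{equation}
\eta_s\le10Rw\le\eta_s+\epsilon .
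\label{eq:close}
\end{equation}
Write $t^2\epsilon=\beta+\gamma_1\epsilon_1+\gamma_2\epsilon_2$ in base $R$. Each inequality then has at most six variables and $\|u\|_1\le11R$. There are at most $5g^2R$ inequalities. Once we have seen that $K$ is nonempty, Proposition \ref{prop:real} applies with $a=c=h+1$ and $\sigma=6$.

Choose digits $\tau_1,\dots,\tau_s\in\{0,\dots,R-1\}$ and $\theta\in\{0,1\}$. Require equality in \eqref{eq:chain} for $t=2\tau_j$ and $t=2\tau_j+1$, and require $10Rw=\eta_s+\theta\epsilon$. The first two conditions are equivalent to
\begin{align*}
\xi_j&=(4\tau_j+1)\epsilon+w,\\
R\eta_j-\eta_{j-1}&=\tau_j(4\tau_j+2)\epsilon+2\tau_jw .
\end{align*}
Put
\[
J=\sum_j\tau_jR^{j-1},\qquad A=\sum_j\tau_j(4\tau_j+2)R^{j-1},
\]
so that $0\le J<R^s$ and $0\le A\le4RJ$. Telescoping gives $R^s\eta_s=A\epsilon+2Jw$. The equations thus have a unique solution, in which
\begin{equation}
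w=\epsilon\,\frac{A+\theta R^s}{10R^{s+1}-2J}\in[0,\epsilon].
\label{eq:w}
\end{equation}

We check that this solution is feasible. It satisfies \eqref{eq:close} by construction. It lies in the cube, because $0\le\xi_j\le4/R$ and $0\le R\eta_j-\eta_{j-1}\le4$. For $t=2\tau_j+r$, the right side of \eqref{eq:chain} minus the left side equals
\[
r(r-1)\epsilon-(r-\chi(r))w .
\]
This is nonnegative for $r\le1$ because $w\ge0$, and for $r\ge2$ because $w\le\epsilon$. So the solution is a vertex of $K$.

Let $\lambda$ be the common denominator of the quotient. Subtracting the values \eqref{eq:w} for $\theta=1$ and $\theta=0$, we find that
\[
\frac{\lambda R^{s-2}}{2(5R^{s+1}-J)}\in\Z\qquad\text{for all }0\le J<R^s .
\]
The numbers $5R^{s+1}-J$ are $R^s$ consecutive integers, so every odd positive integer up to $R^s$ divides one of them. Since $R$ is a power of two, that odd integer divides $\lambda$. Finally,
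\[
R^s\ge B^{s(gh-1)}=B^{\,n^2/4-O(n^{3/2})},
\]
which completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ZNL} L. Zhang, G. Naitzat, and L.-H. Lim, ``Tropical geometry of deep neural networks,'' in \emph{Proc. ICML}, 2018.
\bibitem{SM} G. Smyrnis and P. Maragos, ``Tropical polynomial division and neural networks,'' arXiv:1911.12922, 2019.
\bibitem{KM} I. Kordonis and P. Maragos, ``Revisiting tropical polynomial division: Theory, algorithms and application to neural networks,'' arXiv:2306.15157, 2023.
\bibitem{Gri} D. Grigoriev, ``Tropical Newton--Puiseux polynomials,'' arXiv:1704.03842, 2017.
\bibitem{Cro} R. A. Crowell, ``The tropical division problem and the Minkowski factorization of generalized permutahedra,'' arXiv:1908.00241, 2019.
\bibitem{Alt} M. Althoff, ``On computing the Minkowski difference of zonotopes,'' arXiv:1512.02794, 2015.
\bibitem{Tiw} H. R. Tiwary, ``On the hardness of computing intersection, union and Minkowski sum of polytopes,'' \emph{Discrete Comput. Geom.}, vol. 40, 2008.
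\bibitem{Jar} V. Jarn\'ik, ``\"Uber die Gitterpunkte auf konvexen Kurven,'' \emph{Math. Z.}, vol. 24, 1926.
\bibitem{And} G. E. Andrews, ``A lower bound for the volume of strictly convex bodies with many boundary lattice points,'' \emph{Trans. Amer. Math. Soc.}, vol. 106, 1963.
\bibitem{BL} I. B\'ar\'any and D. G. Larman, ``The convex hull of the integer points in a large ball,'' \emph{Math. Ann.}, vol. 312, 1998.
\bibitem{McM} P. McMullen, ``The maximum numbers of faces of a convex polytope,'' \emph{Mathematika}, vol. 17, 1970.
\bibitem{Sch} W. M. Schmidt, ``On heights of algebraic subspaces and diophantine approximations,'' \emph{Ann. of Math.}, vol. 85, 1967.
\bibitem{CS} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol. 4, 1989.
\bibitem{Bon} N. Bonifas, M. Di Summa, F. Eisenbrand, N. H\"ahnle, and M. Niemeier, ``On sub-determinants and the diameter of polyhedra,'' \emph{Discrete Comput. Geom.}, vol. 52, 2014.
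\bibitem{HRS} B. Huber, J. Rambau, and F. Santos, ``The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings,'' \emph{J. Eur. Math. Soc.}, vol. 2, 2000.
\bibitem{Beh} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 32, 1946.
\bibitem{DO} J. A. De Loera and S. Onn, ``All linear and integer programs are slim 3-way transportation programs,'' \emph{SIAM J. Optim.}, vol. 17, 2006.
\bibitem{HW} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 6th ed. Oxford Univ. Press, 2008, Chs. XVIII and XXII.
\end{thebibliography}

\end{document}
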